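# A Phase Transition in the Queueing Delay of Parallel HARQ with Attempt-Dependent Round-Trip Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of the delay violation probability (DVP) of parallel hybrid automatic repeat request (HARQ) often compute the queueing delay as if feedback were instantaneous, and add the round-trip time (RTT) afterwards. We ask when a queueing bound that ignores the RTT can exist. The link is slotted and stable, with Bernoulli arrivals, independent decoding errors, periodic control slots and an unlimited buffer. Retransmissions have priority, in order of attempt index, and the RTT may depend on that index. We prove that every stable load admits an exponential tail bound valid for all RTTs if and only if a packet needs at most two transmissions on average. The governing quantity is the fraction $\beta$ of data slots that carry retransmissions. If $\beta>1/2$, no such bound exists, and it fails for almost every choice of ratios between the RTTs, including ratios arbitrarily close to one. If $\beta<1/2$, the bound holds when retransmissions are sent back to back after one round trip, and it holds for arbitrary RTTs under a condition on the error rates. For back-to-back retransmissions and part of the region $\beta>1/2$, including all sufficiently high stable loads, the stationary mean waiting delay grows linearly with the RTT. Giving priority to first transmissions restores the uniform bound at every stable load.

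## I. Introduction

Low-latency services in 5G are specified by a delay target and by the probability with which a packet may miss it, the DVP. Links meet such requirements with HARQ. Since decoding and feedback take several slots, many HARQ processes run in parallel, and new packets are sent while older ones await feedback.

An exact Markov description of this pipeline must remember all transmissions of the last round trip, so its size is exponential in the RTT. Tractable models separate the two sources of delay. They obtain the waiting delay from a queue with instantaneous feedback, and they let the RTT enter only the service delay. This presumes that feedback latency postpones retransmissions without creating congestion.

We show that this presumption has a load limit, which can lie well inside the stability region. A backlog of new packets that is released quickly returns one round trip later as a block of retransmissions. That block holds up new packets and so creates the next backlog. Once retransmissions use more than half of the data slots, the next backlog can exceed the previous one. The link remains stable, but its queue can grow to the scale of the RTT.

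### A. Related Work

Konheim [1] analyzed the selective-repeat queue exactly. The approximation by instantaneous feedback was used by Anagnostou and Protonotarios [2] and by Kim and Krunz [3]. Badia, Rossi and Zorzi [4] computed delay statistics over Markov channels for a fixed RTT.

For 5G, Moothedath et al. [5] used the instantaneous-feedback queue to bound the waiting delay of parallel HARQ. Seo et al. [6] added periodic control signaling (CS) and compared the resulting DVP with protocol-level simulations. Their model is our starting point. Its backlog chain contains neither the decoding delay nor the feedback delay. Yi et al. [7] treated repetitions and delayed feedback by enlarging the state space. To our knowledge, no earlier work identifies a load beyond which RTT-independent bounds cease to exist.

The mechanism has a relative in queueing networks. Kumar and Seidman [8], Lu and Kumar [9], and Rybko and Stolyar [10] found networks that are unstable although every station is underloaded. Dai and Vande Vate [11] explained such examples through virtual stations. Our threshold is the virtual-station condition of the Rybko–Stolyar network, and our growing fluid path adapts the divergent path of that network. Here there is only one server, it is stable, and successive round trips play the role of stations. Large fluctuations and coherent oscillations in other networks appear in [12], [13].

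Our upper bound is a stochastic form of Cruz's fixed-point argument for burstiness [14]. The steady-state lower bound compares entrance and exit probabilities in the manner of Freidlin and Wentzell [15].

### B. Contributions

We extend the model of [6] by letting the RTT depend on the attempt index. This covers decoding times that grow as redundancy accumulates. It also covers *burst timing*, in which all retransmissions of a packet follow its first negative acknowledgment (NACK) back to back. For a stable link we prove the following.

1. If $\beta<1/2$, the queueing delay has an exponential tail uniformly over burst timings. Under a condition on the error rates, the bound is uniform over all timings (Theorem 2).
2. If $\beta>1/2$, no exponential bound is uniform in the RTT, either for burst timing or for rationally independent RTT ratios (Theorem 3). Hence a bound over all timings exists at every stable load exactly when the mean number of attempts is at most two (Corollary 4).
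3. For burst timing and three parameter ranges above the threshold, a constant fraction of the packets waits for a time proportional to the RTT (Theorem 5).
4. If first transmissions have priority, the uniform bound holds for all error rates, timings and stable loads (Theorem 6).

The negative results do not cover single-slot attempts with exactly equal RTTs, which is the case evaluated in [6].

Section II defines the model and Section III states the results. Section IV evaluates the threshold in examples, and Section V concludes. The proofs are in the appendices. Table I lists the main symbols.

**Table I. Main notation.**

| Symbol | Meaning |
|---|---|
| $f$ | Arrival probability per slot |
| $\xi$, $c$ | CS period, and fraction $1-1/\xi$ of data slots |
| $M$, $p_m$ | Attempt limit, and error rate of attempt $m$ |
| $P_m$ | Probability that attempt $m$ is needed |
| $r_m$ | RTT after attempt $m$, in slots |
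| $L$, $g$ | Number of retransmissions of a packet, and its mean |
| $\varphi$, $\beta$, $\rho$ | First-transmission, retransmission and total load |
| $\tau_{\rm w}$, $\tau_{\rm q}$ | Wait before the first attempt, and total queueing delay |

## II. System Model

Time is slotted. One slot in every $\xi\in\{2,3,\dots,\infty\}$ is reserved for CS. The others are *data slots*, and they form a fraction $c=1-1/\xi$ of all slots. At the start of each slot a packet arrives with probability $f\in(0,1)$, independently of the past. The buffer and the number of HARQ processes are unlimited.

A packet is allowed $M$ attempts, $2\le M<\infty$, each occupying one data slot. If attempt $m$ is made, it fails with probability $p_m$, independently of everything else. We assume $0<p_m\le1$ for $m<M$, and we need no monotonicity of the $p_m$. If attempt $m<M$ fails in slot $t$, attempt $m+1$ becomes eligible in slot $t+r_m$. The integer $r_m\ge1$ includes transmission, decoding and feedback. We call $\mathbf r=(r_1,\dots,r_{M-1})$ the *timing*.

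In each data slot the scheduler sends an eligible attempt if there is one. Except in Theorem 6, it serves the attempt indices in the priority order
$$2\succ3\succ\cdots\succ M\succ1,$$
first-in first-out within each index. Thus retransmissions precede new packets, as in [6].

Let $L$ be the number of retransmissions of a packet, and set
$$P_m=\prod_{i<m}p_i,\qquad g=\mathbb E L=\sum_{m=2}^M P_m,$$
$$\varphi=f/c,\qquad \beta=g\varphi,\qquad \rho=\varphi+\beta .$$
We assume $\rho<1$ throughout. Then $\beta>1/2$ implies $\varphi<1/2$ and $g>1$.

Two families of timings, indexed by an integer $R$, will be used.

- **Burst timing:** $\mathbf r=(R,1,\dots,1)$. With $p_2=\dots=p_{M-1}=1$, a NACK is answered by $M-1$ blind repetitions.
- **Generic timing:** $r_m=\lceil a_mR\rceil$, where $a_1,\dots,a_{M-1}>0$ are fixed and linearly independent over the rationals. Almost every positive vector $\mathbf a$ qualifies.

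All delays are measured in slots and refer to a typical packet in steady state. The waiting delay $\tau_{\rm w}$ runs from arrival to the first attempt. The queueing delay $\tau_{\rm q}\ge\tau_{\rm w}$ is the sum, over all attempts, of the times from eligibility to transmission.

A packet decoded at attempt $m$ has total delay $\nu_m+\tau_{\rm q}$, where $\nu_m$ is its deterministic delay without queueing. Let $\mathcal D(d)$ be the probability that a packet is discarded or has total delay above $d$. Let $\mathcal D_0(d)$ be the same probability with $\tau_{\rm q}$ replaced by zero. For $x\ge0$,
$$\mathcal D_0(d)\le \mathcal D(d)\le \mathcal D_0(d-x)+\mathbb P(\tau_{\rm q}>x). \tag{1}$$

The term $\mathcal D_0$ is a product of error rates, so the problem is to control the last term. Fix $f$, $\xi$ and the error rates. We call a variable $Z$ **uniformly light** over a family of timings if there are $C,\theta>0$ such that
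$$\mathbb P(Z>x)\le Ce^{-\theta x}$$
for all $x\ge0$ and all timings in the family. Our aim is to decide when $\tau_{\rm q}$ is uniformly light.

## III. RTT-Independent DVP Bounds

### A. Slot-Level Model for Backlog

We describe the link by $K$ stages. Let $Q_m(t)$ be the number of stage-$m$ jobs pending at the end of slot $t$, and let $U=\sum_mQ_m$. Let $A_m(u,s]$ and $D_m(u,s]$ count stage-$m$ arrivals and services in slots $u+1,\dots,s$. A stage-$m$ service in slot $t$ creates an independent number of stage-$(m+1)$ jobs in slot $t+r_m$. This number is at most $M$, has mean $g_m$, and is revealed when the jobs appear.

In general we take $K=M$ and $g_m=p_m$. For burst timing we take $K=2$ and $g_1=g$, so that the $L$ retransmissions of a packet appear together as stage-2 jobs. This preserves the first transmissions and the idle slots, because after its first NACK a packet stays eligible until it leaves.

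Write $G_m=g_1\cdots g_{m-1}$, $o_m=r_1+\dots+r_{m-1}$ and $\bar r=\max_m r_m$. In both descriptions $\sum_{m=2}^KG_m=g$. Conservation of jobs gives
$$
\begin{aligned}
D_m(u,s]&=A_m(u,s]+Q_m(u)-Q_m(s),\\
A_1(u,s]&=f(s-u)+\text{noise},\\
A_{m+1}(u,s]&=g_mD_m(u-r_m,s-r_m]+\text{noise},
\end{aligned}\tag{2}
$$
where each noise term is a sum of $s-u$ bounded martingale differences.

A *leading set* consists of the first few stages in the priority order. Its total backlog behaves as a single queue that is served in every data slot.

**Lemma 1.** *For every timing and every priority order, the system has a unique stationary law. Under it, $U\le M\bar r+Z$, where $Z$ is uniformly light over all timings. Under retransmission priority,*
$$\mathbb P(\tau_{\rm w}\ge x)\ge\mathbb P(U\ge x).\tag{3}$$

### B. Queueing Delay Below the Threshold

The threshold can be anticipated as follows. A released backlog of $q$ packets returns as $gq$ extra retransmissions. These are cleared at the spare rate $1-\beta$, while new packets accumulate at rate $\varphi$. The next backlog can therefore be as large as $\lambda q$, where
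$$\lambda=\frac{\beta}{1-\beta}.$$

**Theorem 2.** *Let $\beta<1/2$. Then $\tau_{\rm q}$ is uniformly light over burst timings. If also*
$$P_2+\dots+P_{M-1}<1,\tag{4}$$
*then $\tau_{\rm q}$ is uniformly light over all timings.*

In these cases (1) gives $\mathcal D(d)\le\mathcal D_0(d-x)+Ce^{-\theta x}$, with $C$ and $\theta$ independent of the RTTs.

### C. Waiting Delay Above the Threshold

**Theorem 3.** *Let $\beta>1/2$, and consider burst timing or any fixed generic family. For every $\theta>0$ there is an $\varepsilon>0$ such that, for all sufficiently large $R$,*
$$\mathbb P(\tau_{\rm w}\ge x)\ge e^{-\theta x}\quad\text{for some }x\ge\varepsilon R .$$
*In particular, $\tau_{\rm w}$ is not uniformly light over the family.*

The threshold $1/2$ is thus exact for burst timing. Under (4), it is also exact for every generic family.

**Corollary 4.** *Fix $\xi$ and the error rates. The delay $\tau_{\rm q}$ is uniformly light over all timings at every stable arrival rate if and only if the mean number of attempts, $1+g$, is at most two.*

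*Proof.* We have $\beta=\rho g/(1+g)$. If $g\le1$, then $\beta<1/2$, and the sum in (4) equals $g-P_M<1$. Theorem 2 applies. If $g>1$, Theorem 3 applies whenever $\rho_{\rm c}<\rho<1$, where
$$\rho_{\rm c}=\frac{1+g}{2g}. \tag{5}$$
∎

For burst timing, the failure can affect a constant fraction of all packets.

**Theorem 5.** *Consider burst timing with $\beta>1/2$, and assume one of the following:*

- *(a) $\beta<1-1/g$;*
- *(b) $\rho\ge\rho_0$, where $\rho_0<1$ depends only on $\xi$ and the error rates;*
- *(c) $g\ge g_0$, where $g_0$ is a large absolute constant.*

*Then there is an $\varepsilon>0$ such that $\mathbb P(\tau_{\rm w}\ge\varepsilon R)\ge\varepsilon$ for all sufficiently large $R$. Moreover, $\mathbb E\tau_{\rm w}=\Theta(R)$.*

### D. Total DVP and a Remedy

The waiting delay of a packet is independent of its own decoding outcomes. Theorem 5 therefore gives
$$\mathcal D(d)\ge\varepsilon P_M\qquad\text{for all }d<\nu_M+\varepsilon R .$$
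Suppose that the last attempt never fails and that the target is $d=\nu_M+\varepsilon R/2$. A queue with instantaneous feedback then predicts a DVP that is exponentially small in $R$. The true DVP stays bounded away from zero.

The cause is the position of first transmissions in the priority order. Moving them to the front gives the first-buffer-first-served rule of [9].

**Theorem 6.** *Under the priority order $1\succ2\succ\cdots\succ M$, the delay $\tau_{\rm q}$ is uniformly light over all timings whenever $\rho<1$.*

## IV. Numerical Evaluation

Table II evaluates (5) and condition (a) of Theorem 5. The entries are values of these formulas, not simulation results. They do not depend on $\xi$, since load is measured per data slot.

**Table II. Critical loads.**

| Scheme | $g$ | $\rho_{\rm c}$ | Loads covered by Theorem 5(a) |
|---|---|---|---|
| $M=3$, $p_1=0.1$, $p_2=0.01$, any timing | 0.101 | none | – |
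| $M=3$, $p_1=0.8$, $p_2=0.6$, generic timing | 1.28 | 0.891 | – |
| $p_1=0.3$, 8 repetitions after a NACK | 2.4 | 0.708 | 0.709 to 0.826 |
| $p_1=0.1$, 32 repetitions after a NACK | 3.2 | 0.656 | 0.657 to 0.902 |

With a 10% first-attempt error rate and single-slot retransmissions, an RTT-independent bound exists at every stable load. Aggressive incremental redundancy moves the transition into the stability region. So does a short first attempt followed by many repetitions. In the last row, a link loaded to two thirds of its capacity has a mean waiting delay proportional to the RTT.

## V. Conclusion

With attempt-dependent RTTs and retransmission priority, stability does not justify separating the queueing delay from the feedback delay. An exponential bound valid for all timings exists at every stable load exactly when packets need at most two attempts on average. For burst timing, and for generic timing under (4), the transition occurs when retransmissions occupy half of the data slots.

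We have not settled the boundary $\beta=1/2$, or whether (4) is needed. Linear growth is proved only for burst timing in the ranges of Theorem 5. Elsewhere above the threshold, we prove only the loss of uniform exponential tails.

## Appendix A. Proof of Lemma 1

Assign each packet its number of attempts on arrival, and let $V(t)\ge U(t)$ count all outstanding attempts. In an idle data slot, every unfinished packet awaits feedback. There are at most $\bar r$ such packets, so $V\le M\bar r$. Every other data slot removes one attempt. Starting from the empty system, we obtain
$$V(t)\le M\bar r+1+\sup_{u\le t}\{\text{attempts brought by arrivals in }(u,t]-c(t-u)\}.$$
The supremum is that of a random walk with bounded increments and drift $-c(1-\rho)<0$. Its tail is exponential and does not depend on the timing.

The queues, the last $\bar r$ slots of transmissions and the CS phase form a Markov chain. The empty state is reachable from every state, and the bound gives tightness. Hence the stationary law exists, is unique and satisfies the same bound.

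Under retransmission priority, a packet arriving in slot $t$ is sent after all $U(t-1)$ pending jobs. Its arrival is independent of $U(t-1)$, which gives (3). ∎

## Appendix B. Proofs of Theorems 2 and 6

We use the two-sided stationary process. All constants are independent of the timing within the family considered.

Call a function $E(u,s)$, jointly stationary with the system, *negligible* if for every $\eta>0$ there are $C,\theta>0$ with
$$\mathbb P\big(|E(u,s)|>x+\eta(s-u)\big)\le Ce^{-\theta x}\qquad(u\le s,\ x\ge0).$$
The noise terms in (2) are negligible by Azuma's inequality. So are bounded functions, and uniformly light queue lengths evaluated at deterministic shifts of $u$ or $s$. Shifts and fixed linear combinations of negligible functions are negligible. We write $\mathcal N$ for any negligible term. The number of data slots in $(u,s]$ is $c(s-u)+\mathcal N$.

**Lemma 7.** *Let $Z$ be a sum of some of the queue lengths. Suppose that for every $s$ there is a random $u\le s$ with*
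$$Z(s)\le\sum_jw_jZ(u-o_j)-\delta(s-u)+E(u,s),$$
*where $E$ is negligible, $\delta>0$, $w_j\ge0$ and $\kappa=\sum_jw_j<1$. Then $Z$ is uniformly light.*

*Proof.* Put
$$Z^*(t)=\sup_{s\le t}\{Z(s)-\delta(t-s)\},\qquad E^*(t)=\sup_{u\le s\le t}\{|E(u,s)|-(1-\kappa)\delta(t-u)\}.$$
Apply negligibility with $\eta=(1-\kappa)\delta/2$ and sum over $(u,s)$. This shows that $E^*$ is uniformly light. Since $Z(u-o_j)\le Z^*(t-o_j)+\delta(t-u)$, the hypothesis gives
$$Z^*(t)\le\sum_jw_jZ^*(t-o_j)+E^*(t).$$

Use the norm $\|Y\|=\inf\{y>0:\mathbb Ee^{|Y|/y}\le2\}$. For each fixed timing, $\|Z^*\|<\infty$ by Lemma 1 and a union bound. Stationarity and the triangle inequality then give $\|Z^*\|\le\|E^*\|/(1-\kappa)$. ∎

**Lemma 8.** *If $U$ is uniformly light, so is $\tau_{\rm q}$.*

*Proof.* By (2), $\sum_mD_m(u,s]=c\rho(s-u)+\mathcal N$. If no data slot among $x$ consecutive slots is idle, at least $cx-1$ services occur in them. Since $\rho<1$, this has probability at most $Ce^{-\theta x}$.

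At most one packet becomes eligible for a given attempt index in a slot. If it then waits at least $x$ slots, no data slot among these is idle. The fraction of packets with such a wait is therefore at most $Ce^{-\theta x}/f$. A union bound over the $M$ attempts completes the proof. ∎

**Proof of Theorem 2.** In both cases $\sum_{j=2}^{K-1}G_j<1$, the sum being empty for burst timing. If $Q_2,\dots,Q_{m-1}$ are uniformly light, (2) gives
$$A_j(u,s]=G_jD_1(u-o_j,s-o_j]+\mathcal N,\qquad 2\le j\le m.\tag{6}$$

We first show by induction that $Q_2,\dots,Q_{K-1}$ are uniformly light. For $2\le m\le K-1$, let $Z=Q_2+\dots+Q_m$, and let $u\le s$ be the last time with $Z(u)=0$. Every data slot in $(u,s]$ serves this leading set. Since $D_1$ cannot exceed the number of data slots, (6) gives
$$Z(s)\le-c\Big(1-\sum_{j=2}^mG_j\Big)(s-u)+\mathcal N .$$
Lemma 7 applies with $\kappa=0$. Consequently (6) holds for all $2\le j\le K$.

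Now let $u\le s$ be the last time with $U(u)=0$, and set $\delta=c(1-\rho)$. By (2),
$$D_1(u-o_j,s-o_j]\le Q_1(u-o_j)+f(s-u)+\mathcal N .$$
All data slots in $(u,s]$ are busy, so
$$U(s)\le\sum_{j=2}^KG_jQ_1(u-o_j)-\delta(s-u)+\mathcal N.\tag{7}$$
Since $Q_1(u)=0$, we also have
$$Q_1(s)\le f(s-u)+\mathcal N.\tag{8}$$

The number $f/(f+\delta)=\varphi/(1-\beta)$ is less than one, and $g$ times this number equals $\lambda<1$. Choose $w\in(f/(f+\delta),1)$ with $wg<1$. Take $w$ times (7) plus $1-w$ times (8), and use $Q_1\le U$:
$$Q_1(s)\le\sum_{j=2}^KwG_jQ_1(u-o_j)-\big(w\delta-(1-w)f\big)(s-u)+\mathcal N .$$
Here $w\delta-(1-w)f>0$, so $Q_1$ is uniformly light by Lemma 7. The sum in (7) is then negligible, and Lemma 7 shows that $U$ is uniformly light. Lemma 8 finishes the proof. ∎

**Proof of Theorem 6.** Take $K=M$, and suppose that $Q_1,\dots,Q_{m-1}$ are uniformly light. By (2), $A_j(u,s]=fG_j(s-u)+\mathcal N$ for $j\le m$. The stages $1,\dots,m$ now form a leading set. Let $Z$ be their backlog and $u\le s$ its last zero. Then $Z(s)\le-c(1-\rho)(s-u)+\mathcal N$. Lemma 7 completes the induction, and Lemma 8 applies. ∎

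## Appendix C. Fluid Paths and Their Probabilities

For burst or generic timing, $r_m/R\to a_m>0$ for every $m<K$. For burst timing, $K=2$ and $a_1=1$. We measure time in units of $R$ slots and work in units of $cR$ jobs, so the server has capacity one.

The *fluid model* has a piecewise constant arrival rate $\alpha(t)\in[0,1]$ on an interval $[0,T]$. Its queues $q_m$ are zero at time $0$, and before time $0$ stage $m$ is served at rate $\varphi G_m$. The input rate of stage $m+1$ at time $t$ is $g_m$ times the service rate of stage $m$ at time $t-a_m$. For each leading set $S$,
$$\sum_{m\in S}q_m(t)=\sup_{0\le v\le t}\{\text{input to }S\text{ during }(v,t]-(t-v)\}.\tag{9}$$
These rules determine a unique solution on successive intervals of length $\min_ma_m$. For $\alpha\equiv\varphi$, the queues stay empty and the rates stay at $\varphi G_m$. We call this the *calm solution*.

The *cost* of $\alpha$ is
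$$I=\int_0^T{\rm KL}\big(c\alpha(t)\,\|\,f\big)\,dt,$$
where KL is the relative entropy between Bernoulli laws. The integrand is at most $(\alpha(t)-\varphi)^2/(f(1-f))$.

For burst timing we allow one further modification. The packets first sent during $[-1,0]$ may draw their retransmission counts from another law $L'$ with the same support as $L$. The stage-2 input rate on $[0,1]$ is then $\varphi\,\mathbb EL'$, and $f\,{\rm KL}(L'\|L)$ is added to the cost.

The stochastic system is *$\eta$-calm* at slot $t$ if $U(t)\le\eta R$ and
$$|D_m(u,t]-fG_m(t-u)|\le\eta R\quad\text{for all }m\text{ and }t-4\bar r\le u\le t.$$

**Lemma 9.** *For each $\eta>0$ there is an $\varepsilon>0$ such that, for all large $R$, either $\mathbb P(\eta\text{-calm})\ge1/2$ or $\mathbb P(U\ge\varepsilon R)\ge\varepsilon$.*

*Proof.* By (2), each difference in the definition is a fixed linear combination of queue lengths and noise terms from the window $[t-(M+4)\bar r,t]$. The largest noise term over this window is $o(R)$ in probability. Hence there is an $\varepsilon_1>0$ such that, outside an event of probability $o(1)$, a system that is not $\eta$-calm has $U\ge2\varepsilon_1R$ somewhere in the window.

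The process $U$ falls by at most one per slot. So $U\ge\varepsilon_1R$ at some point of a fixed grid of spacing $\lfloor\varepsilon_1R\rfloor$ that covers the window. The number of grid points is bounded in $R$. A union bound and stationarity give the claim. ∎

**Lemma 10.** *Fix a fluid path of cost $I$ on $[0,T]$, and let $\varepsilon>0$. For all sufficiently small $\eta$ and all large $R$, given any history that is $\eta$-calm at slot $0$, the event*
$$\max_m\sup_{0\le t\le T}\Big|\frac{Q_m(\lfloor Rt\rfloor)}{cR}-q_m(t)\Big|\le\varepsilon$$
*has conditional probability at least $e^{-R(I+\varepsilon)}$.*

*Proof.* Change the arrival probability in slot $s$ to $c\alpha(s/R)$. If the path uses $L'$, also change the law of the at most $(f+\eta)R$ retransmission counts concerned, which have not yet been revealed. Under the new law, two statements hold with probability tending to one, uniformly in the history. All noise terms up to slot $RT$ are $o(R)$, by Azuma's inequality. The log-likelihood ratio is at most $R(I+\varepsilon/2)$ for small $\eta$, by the law of large numbers.

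Divide $[0,T]$ into intervals of length $\min_ma_m/2$. Let $\Delta_k$ be the largest scaled error of the queues and cumulative services over the first $k$ intervals, with $\Delta_0=0$. The cumulative inputs over the first $k+1$ intervals have error at most $C(\Delta_k+\eta)+o(1)$.

The map (9) is Lipschitz in the supremum norm. Each queue is a difference of leading-set backlogs, and service equals input minus the change in the queue. Thus $\Delta_{k+1}\le C'(\Delta_k+\eta)+o(1)$. There are finitely many intervals, so the error is at most $\varepsilon$ for small $\eta$ and large $R$. Changing the measure back gives probability at least $\frac12e^{-R(I+\varepsilon/2)}$. ∎

## Appendix D. Proof of Theorem 3

We construct fluid paths whose peak backlog is arbitrarily large compared with their cost. We first do this for a sequence of separate servers, and then embed that sequence in the time axis of the link. Put $\varphi_*=1/(1+g)$, so that $\varphi<\varphi_*$.

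### Step 1: Amplification across generations

Consider fluid servers $n=1,2,\dots$, called *generations*, each with its own time axis $s\ge0$ and initially empty. Generation $n$ receives new packets at rate $\alpha_n(s)$. In this appendix $D_n(s)$ denotes its cumulative first transmissions, with $D_0(s)=\varphi s$. It serves the retransmission input $gD_{n-1}$ with priority.

Let $X_n$ be its retransmission backlog, $Y_n$ its backlog of new packets, and $F_n$ the cumulative capacity left for new packets. Then
$$F_n(s)=\sup_{0\le v\le s}\{v-gD_{n-1}(v)\},\qquad X_n(s)=gD_{n-1}(s)-s+F_n(s),\tag{10}$$
$$D_n(s)=\min\Big\{F_n(s),\ \inf_{0\le v\le s}\Big[Y_n(0)+\int_0^v\alpha_n+F_n(s)-F_n(v)\Big]\Big\}.\tag{11}$$
The formulas may be restarted at any time at which $X_n=0$.

**Lemma 11.** *Let $\beta>1/2$. For all large integers $J$ there are $\bar n=O(J^2)$ and piecewise constant rates $\alpha_1,\dots,\alpha_{\bar n}$ in $[0,1]$ with the following properties. Each rate differs from $\varphi$ on finitely many intervals of total length $O(J)$, and $Y_n(s)\ge(1-\varphi_*)\lambda^{J/2}$ for some $n\le\bar n$ and some $s$.*

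*Proof.* Say that a range of generations *alternates with height $H$* at a given time if all have $X_n=0$ and their values $Y_n$ are alternately $H$ and $0$.

On $[0,1]$ take $\alpha_n=\varphi_*$ for odd $n$ and $\alpha_n=1$ for even $n$. Since $1-g\varphi>1-g\varphi_*=\varphi_*$, induction gives $D_n(s)=\varphi_*s$ and $X_n=0$. At time $1$, the range $[1,\bar n]$ alternates with height $1-\varphi_*$.

We now describe one amplification round. Suppose that $[n_0,\bar n]$ alternates with height $H$, and restart time at $0$. Call a generation *loaded* or *empty* according to its backlog at this time. Define
$$u_0=\frac H{1-\varphi},\qquad u_{l+1}=g(H+\varphi u_l).$$
Then
$$u_{l+1}-u_l=\beta^l(g-1)u_0>0,\qquad \varphi u_l\uparrow\lambda H.\tag{12}$$
Fix $i\ge0$. Give every generation the arrival rate $\varphi$ on $[0,u_i]$ and the rate $0$ on $[u_i,u_{i+1}]$.

*Empty generations fall silent on $[0,u_0]$.* On this interval $H+\varphi v\ge v\ge F_n(v)$. So a loaded generation has $D_n=F_n$, by (11). The first empty generation has $D_n(s)\le\varphi s$.

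Suppose that an empty generation has $D_n(s)\le ys$ on $[0,u_0]$. By (10), $D_{n+1}(s)\ge(1-gy)s$, and therefore
$$D_{n+2}(s)\le(1-g+g^2y)^+s=\big(\varphi_*-g^2(\varphi_*-y)\big)^+s .$$
Choose $k$ with $g^{2k}(\varphi_*-\varphi)\ge\varphi_*$. All empty generations after the first $k$ then have $D_n=0$ on $[0,u_0]$.

*The silence lengthens.* Suppose that an empty generation $n$ has $D_n=0$ on $[0,u_l]$, where $l\le i$. Then $D_{n+1}(s)=\min\{s,H+\varphi s\}$ on that interval. This function is concave, and $gD_{n+1}(u_l)=u_{l+1}$. Concavity gives $gD_{n+1}(s)\ge s$ for $s\le u_l$, and monotonicity extends this to $s\le u_{l+1}$. Thus $F_{n+2}=D_{n+2}=0$ on $[0,u_{l+1}]$.

By induction, all empty generations after the first $k+i+1$ have $F_n=D_n=0$ on $[0,u_{i+1}]$.

*The roles are exchanged.* A loaded generation that follows such a silent one has $X_n=0$ throughout. By time $u_i$ it has sent all of its $H+\varphi u_i$ units, and it receives nothing more before $u_{i+1}$. At time $u_{i+1}$, the next empty generation therefore has
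$$X_{n+1}=g(H+\varphi u_i)-u_{i+1}=0,\qquad Y_{n+1}=\varphi u_i .$$
So the range $[n_0+2(k+i)+5,\bar n]$ alternates with height $\varphi u_i$.

Perform $J$ rounds with
$$i=\Big\lceil\frac{J\log\lambda}{\log(1/\beta)}\Big\rceil,\qquad\bar n=J(2k+2i+5)+2,$$
and use the rate $\varphi$ afterwards. The ratio $\varphi u_i/H$ does not depend on $H$. For large $J$ it lies in $[\sqrt\lambda,\lambda]$, by (12). The final height is therefore at least $(1-\varphi_*)\lambda^{J/2}$, and all heights are at most $\lambda^J$. Since $\beta^i\lambda^J\le1$, each pause in the arrivals lasts at most $(g-1)/(1-\varphi)$. ∎

### Step 2: A lattice of servers

Place a $K$-stage fluid server, with the priority order of the link, at each site $z\in\mathbb Z_{\ge0}^{K-1}$. All sites follow the calm solution for $s\le0$. Let $e_m$ be the $m$th unit vector. The input of stage $m+1$ at $z$ is $g_m$ times the output of stage $m$ at $z-e_m$, at the same local time $s$. If $z_m=0$, this input has its calm rate.

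Put $B=K(\bar n+1)+1$. Give site $z$ the arrival rate $\alpha_{z_1}$ if it lies in the box
$$1\le z_1\le\bar n,\qquad 0\le z_j\le B\quad(j\ge2),$$
and the rate $\varphi$ otherwise. The solution is defined by induction on $\sum_jz_j$, and sites with $z_1=0$ stay calm. By the same induction, every site returns to the calm solution in finite time: once its inputs are calm, its total backlog drains at rate $1-\rho$.

We claim that the sites $(n,B,\dots,B)$ reproduce the generations of Step 1. For $K=2$ this is immediate. In general, give the pair $(z,m)$ the rank $Kz_1+m$ if $m\ge2$, and the rank $Kz_1+K+1$ if $m=1$.

By the priority order, the output of $(z,m)$ with $m\ge2$ depends only on the outputs of $(z-e_j,j)$ with $j<m$. The output of $(z,1)$ depends on the arrival rate and on the outputs of $(z-e_j,j)$ with $j<K$. Each dependence lowers the rank by at least one and lowers one coordinate by one. Induction on the rank shows that the output of $(z,m)$ depends only on $z_1$ and $m$, provided that
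$$z_1\le\bar n\quad\text{and}\quad{\rm rank}(z,m)\le z_j\le B\ \text{ for all }j\ge2 .$$

Hence, at the site $(n,B,\dots,B)$, the input of stage $m+1$ for $m\ge2$ equals $g_m$ times the site's own stage-$m$ output. The stage-2 input is $g_1D_{n-1}$, where $D_{n-1}$ is the stage-1 output of $(n-1,B,\dots,B)$.

Set $w_m=(G_m+\dots+G_K)/G_m$. Then $w_K=1$, $w_m=1+g_mw_{m+1}$ and $g_1w_2=g$. Put $X_n=\sum_{m\ge2}w_mq_m$, and let $F_n$ be the cumulative capacity not used by stages $2,\dots,K$. Telescoping gives
$$X_n(s)=gD_{n-1}(s)-s+F_n(s).$$
Here $X_n\ge0$, and $F_n$ is nondecreasing and increases only when $X_n=0$. These conditions characterize the one-dimensional reflection (10). Stage 1 uses the remaining capacity, which gives (11). This proves the claim.

### Step 3: Embedding in one link

Let $T=1+\max z\cdot\mathbf a$, with the maximum taken over the box. Finitely many sites satisfy $z\cdot\mathbf a\le T$, and all of them are calm outside some interval $[0,s_0]$ of local time. Scale local time and work by $\omega>0$, and assign to site $z$ the window
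$$[z\cdot\mathbf a,\ z\cdot\mathbf a+\omega s_0].$$
By rational independence, the numbers $z\cdot\mathbf a$ are distinct. For small $\omega$, the windows are therefore disjoint and shorter than one.

Use the solution of site $z$ in its window, and the calm solution elsewhere in $[0,T]$. A shift by $a_m$ maps the window of $z$ onto that of $z+e_m$ and preserves local time. If $t-a_m$ lies in no window, then $t$ lies in no window or in the window of a site with $z_m=0$. In either case the stage-$(m+1)$ input at $t$ is calm, as required. Queues vanish at the ends of every window. The result is therefore the solution of the fluid model of Appendix C.

The box has $\bar n(B+1)^{K-2}$ sites. By Lemma 11, the cost $I$ and the peak backlog $H$ of this path satisfy
$$I\le\omega\,O(J^{2K-1}),\qquad H\ge\omega(1-\varphi_*)\lambda^{J/2}.$$

### Step 4: The stationary tail

Given $\theta$, choose $J$ so large that $I\le\theta cH/8$, and then fix $\omega$. Apply Lemma 10 with tolerance $\min\{H/2,\theta cH/8\}$, and let $\eta$ be as in that lemma.

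If $\mathbb P(\eta\text{-calm})\ge1/2$, then for $x=cHR/2$ and large $R$, stationarity gives
$$\mathbb P(U\ge x)\ge\tfrac12e^{-\theta x/2}\ge e^{-\theta x}.$$
Otherwise Lemma 9 gives an $\varepsilon'>0$ with $\mathbb P(U\ge\varepsilon'R)\ge\varepsilon'\ge e^{-\theta\varepsilon'R}$ for large $R$. In both cases (3) proves the theorem, with $\varepsilon=\min\{cH/2,\varepsilon'\}$. ∎

## Appendix E. Proof of Theorem 5

We use the two-stage description. We show that an oscillation, once started, is much harder to stop than it was to start. Put
$$\sigma=\beta-\tfrac12,\qquad\zeta=\frac{c\sigma\min\{1,g-1\}}{4g},\qquad b=\frac{g^3\zeta^2}{5\,\mathbb EL^2}.$$
Say that the link is *jammed* at slot $t$ if no first transmission occurred in $(t-R,t]$ and $Q_1(t)\ge(f-\zeta)R$.

**Lemma 12.** *Let $\beta>1/2$ and let $R$ be large. Suppose that the link is jammed at slot $t$, and let $t_0\ge t$ be the first slot with $Q_2(t_0)=0$. Then the link is jammed throughout $[t,t_0]$. With conditional probability at least $1-e^{-bR}$, it is jammed again at $t_0+2R+\lfloor\sigma R\rfloor$.*

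*Proof.* Up to $t_0$ there are no first transmissions and no stage-2 arrivals. So $t_0$ is finite and the link stays jammed. Set $t_0=0$ and $t_1=2R+\lfloor\sigma R\rfloor$. Let $L_1,L_2,\dots$ be the retransmission counts of the packets first sent after slot $0$. Consider the events
$$
\begin{aligned}
&A_1(0,v]\ge fv-\zeta R&&\text{for all }v\le R,\\
&L_1+\dots+L_n\ge g(n-\zeta R)&&\text{for all }n\le2fR,\\
&A_1(t_1-R,t_1]\ge(f-\zeta)R .
\end{aligned}
$$

For independent copies of a nonnegative variable $Z$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Doob's maximal inequality give
$$\mathbb P\Big(\min_{k\le n}\sum_{i\le k}(Z_i-\mathbb EZ)\le-y\Big)\le\exp\Big(-\frac{y^2}{2n\,\mathbb EZ^2}\Big).$$
Since $f\le1/g$ and $\mathbb EL^2\ge g^2$, each of the three events fails with probability at most $e^{-5bR/4}$. Assume that all three hold.

No retransmission is eligible during $(0,R]$. By the first event and $c\ge f$, for $v\le R$,
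$$D_1(0,v]\ge n(v):=\min\{cv,\ (f-2\zeta)R+fv\}-1 .$$
By the second event, for $v\ge0$,
$$Q_2(R+v)\ge g\,n(\min\{v,R\})-g\zeta R-cv-1.\tag{13}$$

The right side of (13) is concave in $v$. Up to an $O(1)$ term, its value at $v=\sigma R$ is $R$ times
$$\min\big\{(g-1)c\sigma-g\zeta,\ \ c(\beta-(1-\beta)\sigma)-3g\zeta\big\}>0 .$$
Since $2f<c$, its value at $v=(1+\sigma)R$ is $(c\sigma-3g\zeta)R-O(1)$, and $c\sigma-3g\zeta>0$.

Thus $Q_2>0$ throughout $(t_1-R,t_1]$, and no first transmission occurs there. The third event shows that the link is jammed at $t_1$. ∎

**Lemma 13.** *Under any of the assumptions of Theorem 5, there is a fluid path of cost less than $b/4$ on which $q_2>0$ and $\alpha\ge\varphi$ throughout a closed interval of length greater than one.*

*Proof.* The arrival rate is $\varphi$ wherever it is not specified. It suffices to obtain $q_2>0$ on an interval $(t,t+1]$, because positivity then extends slightly further by continuity.

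*Case (a).* Put $h=1-\beta$, so that $h>\varphi$ and $gh>1$. For $0<\ell\le1$, say that the path is in state $\mathcal S(\ell)$ at time $t$ if $q_2(t)=0$, $q_1(t)=\varphi\ell$, and first transmissions had rate at most $\varphi$ during $[t-1,t]$.

In this state, $q_2=0$ on $[t,t+1]$, and new packets have capacity at least $h$ there. Their cumulative service $D(u)$ from time $t$ satisfies
$$\min\{hu,\varphi(\ell+u)\}\le D(u)\le\varphi(\ell+u),\qquad0\le u\le1.\tag{14}$$
Hence $gD(u)>u$ whenever $0<u<\lambda\ell$ and $u\le1$. For these $u$,
$$q_2(t+1+u)=gD(u)-u>0 .$$
If $\ell=1$, this gives the required interval.

If $\lambda\ell\le1$, then (14) gives $D(\lambda\ell)=\varphi(\ell+\lambda\ell)=\lambda\ell/g$. So $q_1=0$ on $[t+\lambda\ell,t+1]$, where first transmissions have rate $\varphi$. They then stop until $q_2$ empties at time $t+1+\lambda\ell$. At that time the state is $\mathcal S(\lambda\ell)$.

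To start the process, take $\ell=\lambda^{-J}$ and raise the arrival rate to $h$ for a time $\varphi\ell/(h-\varphi)\le\lambda\ell$. No queue forms on $[0,1]$, and $D(u)$ equals the left side of (14). The same argument leads to $\mathcal S(\lambda\ell)$, and repetition leads to $\mathcal S(1)$. The cost is $O(\lambda^{-J})$, which is below $b/4$ for large $J$.

*Case (b).* Let $\delta=\varphi_*-\varphi$, which tends to zero as $\rho\uparrow1$. Choose an odd integer $J\in[1/\delta,1/\delta+2]$ and put
$$d_j=\varphi_*-(1-\varphi_*)g^{-J}(-g)^j,\qquad0\le j\le J.$$
Then $d_j\in[0,1]$, $d_{j+1}=1-gd_j$ and $d_J=1$. Use the arrival rate $d_0$ on $[0,1)$ and $\varphi_*+\delta$ on $[1,J+3]$.

We check that first transmissions have rate $d_j$ on $[j,j+1)$. For $j=0$ this follows from $\beta+d_0<1$. For $j\ge1$, the stage-2 input has rate $1-d_j\le1$, which leaves capacity $d_j$. Using all of it gives a piecewise linear backlog with $q_1(1)=0$ and
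$$q_1(j+1)=\sum_{i=1}^j(\varphi_*+\delta-d_i)\ge j\delta-g^{j-J}.$$
The last expression is concave in $j$. It is nonnegative at $j=J$ and, for small $\delta$, at $j=1$. So the backlog never becomes negative, and the stated rates are the solution.

On $[J+1,J+2]$ the stage-2 input has rate $g>1$, which gives the required interval. Since $|\alpha-\varphi|\le2\delta$, the cost is $O(J\delta^2)=O(\delta)$. Meanwhile $b$ has a positive limit, because $\beta\to g/(1+g)>1/2$.

*Case (c).* By case (a), we may assume $\beta\ge1-1/g$. For $g\ge4$ we then have $\sigma\ge1/4$. With $c\ge1/2$, this gives $\zeta\ge1/(32g)$ and
$$b\ge\frac{g}{5120\,\mathbb EL^2}.$$

Suppose first that ${\rm Var}\,L\ge g^2$. Let $L'$ have the positive density $1+2(L-g)/{\rm Var}\,L$ with respect to the law of $L$. Its mean is $g+2$, so the stage-2 input on $[0,1]$ has rate $\beta(1+2/g)>1$. Bounding relative entropy by the chi-square divergence, the cost is at most $4f/{\rm Var}\,L\le8/(g\,\mathbb EL^2)$.

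Suppose next that ${\rm Var}\,L<g^2$. Put $d'=1/g+1/g^2$. Use the arrival rate $(1-d')/g$ on $[0,1)$ and $d'$ on $[1,2)$. No queue forms before time $2$, and the stage-2 input on $[2,3]$ has rate $gd'>1$. Both arrival rates are within $2/g^2$ of $\varphi$, and $f(1-f)\ge9/(32g)$. The cost is at most $29/g^3\le58/(g\,\mathbb EL^2)$.

In both situations the cost is below $b/4$ when $g\ge g_0=1100$. ∎

**Proof of Theorem 5.** Let $T$ be the right end of the interval in Lemma 13, and put $T_R=\lfloor TR\rfloor$. On that interval $q_2$ is bounded away from zero, and $q_1(T)\ge\varphi$. By Lemma 10, there is an $\eta<f/2$ such that, from every $\eta$-calm history, the link is jammed $T_R$ slots later with probability at least $e^{-bR/2}$.

Put $n=\lfloor e^{bR}/2\rfloor$. From a jammed state, the cycle of Lemma 12 succeeds $n$ times in succession with probability at least $1/2$. During these cycles, every slot is at most $3R$ slots after a jammed one. Its preceding $4R$ slots thus contain $R$ consecutive slots without a first transmission. Since $\eta<f/2$, it is not $\eta$-calm.

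Suppose that $\mathbb P(\eta\text{-calm})\ge1/2$. Let $E_t$ be the event that slot $t$ is $\eta$-calm and no slot in $[t+T_R,t+T_R+n]$ is. Then $\mathbb P(E_t)\ge e^{-bR/2}/4$. At most $T_R$ of the events $E_0,\dots,E_n$ can occur together, since the first one excludes all those at least $T_R$ slots later. Taking expectations,
$$\tfrac14(n+1)e^{-bR/2}\le T_R ,$$
which is false for large $R$.

Hence $\mathbb P(\eta\text{-calm})<1/2$. Lemma 9 and (3) give $\mathbb P(\tau_{\rm w}\ge\varepsilon R)\ge\varepsilon$, and so $\mathbb E\tau_{\rm w}\ge\varepsilon^2R$. Little's law and Lemma 1 give $\mathbb E\tau_{\rm w}=\mathbb EQ_1/f=O(R)$. ∎
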